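# A Sharp Threshold for Same-Seed Stability of Projected Stochastic Gradient Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run of a Langevin algorithm is determined by an initial point and a random seed. Consider a non-convex loss with $\ell$-Lipschitz gradient, a convex constraint set of diameter $D$, and inverse temperature $\beta$. The laws of the constrained dynamics are known to contract quickly when $D^2\ell\beta<8$, by a proof that gives two runs mirror-image noise. We ask whether two runs also contract when they use the same seed. For small step sizes, we show that they contract in mean square whenever $D^2\ell\beta<6.832\ldots$, and that this constant cannot be increased in any dimension. Throughout the range $D^2\ell\beta\le 8$, we find the exact worst-case exponent of every moment of order $p\ge2$. The results cover the stochastic gradient algorithm with smooth losses on all semialgebraic convex bodies, and its diffusion limit on all convex bodies. The main tool is a new dimension-free Poincaré inequality for divergence-free vector fields.

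## 1 Introduction

Langevin algorithms perturb gradient steps by Gaussian noise, and serve both as samplers and as methods for non-convex learning (Welling and Teh, 2011). A run is fixed by its initial point and its *seed*, meaning the sequence of data and noise variables. Runs are often compared with the seed held fixed. This is done to estimate sensitivities by finite differences, to differentiate through the iterations, and to measure the effect of changing a training example (Hardt et al., 2016). Such comparisons are useful only if the algorithm does not amplify small differences.

Lamperski (2021) analyzed the projected stochastic gradient Langevin algorithm (PSGLA). That work identifies a fast regime, $D^2\ell\beta<8$, in which the laws of the associated reflected diffusion contract at rate $4/(D^2\beta)$. The two solutions in the proof share their data, but one receives a mirror image of the other's noise. The boundary terms have a favorable sign and are discarded.

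With a common seed, the roles are reversed. The noise cancels, the gradient steps may separate the runs at every point, and only the discarded boundary terms are left to bring them together. We ask whether these terms succeed throughout the fast regime.

**Related Work.** Two lines of work bear on this question: convergence of laws, and convergence under common noise.

The laws of projected Langevin algorithms were studied for convex losses by Bubeck et al. (2018) and Altschuler and Talwar (2023). For non-convex losses, Lamperski (2021) and Zheng and Lamperski (2022) use the reflection coupling of Eberle (2016). Daeijavad and Asoodeh (2026) obtain nearly sharp mixing times by shifting the noise of one run. Their extremal example, a concave quadratic on an interval, is also ours. These arguments do not give contraction for a common seed.

Reflected Brownian motions with common noise were studied in planar domains by Cranston and Le Jan (1990) and Burdzy et al. (2006). For unconstrained non-convex problems, Flandoli et al. (2017) give conditions for synchronization. The closest results are those of Monmarché (2023, 2026), who proves $L^p$ contraction under common noise, for instance at high temperature, and notes that it fails for large $p$ in one-dimensional non-convex problems. The high-temperature criteria in these works need the drift to contract in all directions outside a ball. Our losses may be concave everywhere. Connections between derivative flows and differential forms go back at least to Elworthy and Rosenberg (1996).

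On the analytic side, the first eigenvalue for divergence-free fields on a convex domain is at least the Neumann gap (Guerini and Savo, 2004; Pauly, 2017; Licht, 2024). It is therefore at least $\pi^2/D^2$. Adapting that comparison to our setting would give contraction only for $D^2\ell\beta<4$.

**Contributions.** We show that the answer is yes for $D^2\ell\beta<6.832\ldots$ and no above this value. The fast regime thus contains a window where laws contract quickly, but infinitesimal same-seed differences can grow exponentially in mean square. Our upper bound holds for all iterations at a fixed small step size, has no additive discretization error, and has a dimension-free rate that is optimal as the step size tends to zero. The same threshold governs sensitivity to changes in the loss. To reach it, we improve the bound $\pi^2/D^2$ for divergence-free fields to $14.69/D^2$ and extend it to non-convex potentials (Proposition 7).

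## 2 Setup

### 2.1 Notation and Terminology

Random variables are written in bold. The Euclidean and Frobenius norms are written $|\cdot|$. Smooth means $C^\infty$, up to the boundary where there is one.

The set $\mathcal K\subset\mathbb R^n$ is compact and convex, has diameter at most $D$, and contains a ball of radius $r>0$ about the origin. The projection onto it is $\Pi_{\mathcal K}$. At a smooth boundary point, $\nu$ is the outward unit normal and $S$ is the shape operator. We regard $S$ as a positive semidefinite matrix with $S\nu=0$. A vector field $U$ is *tangent* if $U\cdot\nu=0$ almost everywhere on $\partial\mathcal K$.

For a function $V$, let $\pi_V$ be the probability measure on $\mathcal K$ with density proportional to $e^{-V}$. Let $\sigma_V$ be surface measure multiplied by the same density. The inner product and norm of $L^2(\pi_V)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

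### 2.2 Two Runs with the Same Seed

Let $\hat{\mathbf w}_k\sim\mathcal N(0,I)$ and $\mathbf z_k$ be independent IID sequences. PSGLA is the iteration
$$
\mathbf x_{k+1}=\Pi_{\mathcal K}\Big(\mathbf x_k-\eta\nabla_xf(\mathbf x_k,\mathbf z_k)+\sqrt{2\eta/\beta}\,\hat{\mathbf w}_k\Big).\tag{1}
$$
With $\bar f(x)=\mathbb E[f(x,\mathbf z_0)]$, the averaged reflected diffusion is
$$
d\mathbf x^M_t=-\eta\nabla\bar f(\mathbf x_t^M)\,dt+\sqrt{2\eta/\beta}\,d\mathbf w_t-d\boldsymbol\varphi_t,\tag{2}
$$
where $\boldsymbol\varphi$ is the normal reflection term (Tanaka, 1979). A tilde marks a second run with the same data and noise. The two initial points, $x,\tilde x\in\mathcal K$, are deterministic.

We assume that each $\nabla_xf(\cdot,z)$ is $\ell$-Lipschitz on $\mathbb R^n$ and that $\mathbb E|\nabla_xf(0,\mathbf z_0)|^3<\infty$. Fix $m\in[0,\ell]$ such that $\bar f+\frac m2|x|^2$ is convex on $\mathcal K$, and set
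$$
\theta=D^2m\beta .
$$
The choice $m=\ell$ is always allowed.

We call the problem *regular* if the following also hold:

- **Smooth loss:** each $f(\cdot,z)$ is $C^2$, and $\bar f$ is smooth.
- **Small singular set:** $\partial\mathcal K$ is smooth outside a compact set $\Sigma\subset\partial\mathcal K$ of finite $(n-2)$-dimensional Hausdorff measure. For $n=1$, $\Sigma$ is empty.

The second condition holds for $\ell_q$ balls and for every semialgebraic convex body, including polytopes and spectrahedra.

## 3 Main Results

### 3.1 Contraction of the Iterates

For $\theta\in\mathbb R$, let $\kappa(\theta)>0$ be the first Dirichlet eigenvalue of $-\phi''+\theta s\phi'$ on $(-\frac12,\frac12)$. Define
$$
a_p=\frac{\kappa(\theta)-(p-1)\theta}{D^2\beta}.
$$
Appendix A shows that $a_2$ is positive for $\theta<\theta_*$ and negative for $\theta>\theta_*$, where $\theta_*=6.832\ldots$ is the positive solution of
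$$
\sum_{j\ge1}\frac{(\theta_*/8)^j}{j!\,(2j-1)}=1 .\tag{3}
$$
It also shows that
$$
\kappa(\theta)\ge\pi^2-\theta/2\quad(\theta\in\mathbb R),\qquad \kappa(\theta)+\theta<14.6\quad(0\le\theta\le8).\tag{4}
$$

The main theorem is proved in Subsection 3.4.

**Theorem 1.** *Let $\theta\le8$, $p\ge2$ and $c_1=e^8\sqrt n$.*

*(a) For every $\mathcal K$ and all $t\ge0$,*
$$
\mathbb E|\mathbf x^M_t-\tilde{\mathbf x}^M_t|^p\le c_1e^{-\eta a_pt}\,|x-\tilde x|^p .
$$

*(b) If the problem is regular, then for every $\epsilon>0$ there is $\eta_0>0$ such that, for all $\eta\le\eta_0$, all $k\ge0$ and all $x,\tilde x\in\mathcal K$,*
$$
\mathbb E|\mathbf x_k-\tilde{\mathbf x}_k|^p\le c_1e^{-\eta(a_p-\epsilon)k}\,|x-\tilde x|^p .
$$

*In particular, same-seed runs contract exponentially in mean square when $\theta<\theta_*$.*

The exponent cannot be improved. The following is proved in Appendix A.

**Proposition 2.** *Fix $n\ge1$, $D,\beta>0$, $m\ge0$, $p\ge2$ and $\epsilon>0$. There is a regular problem with $\ell=m$ such that, for all sufficiently small $\eta$,*
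$$
\liminf_{k\to\infty}\frac1{\eta k}\log\sup_{x\ne\tilde x}\frac{\mathbb E|\mathbf x_k-\tilde{\mathbf x}_k|^p}{|x-\tilde x|^p}\ge-a_p-\epsilon .
$$
*The same holds for $\mathbf x^M$.*

### 3.2 Application to Sensitivity and Learning

Now let the second run start at the same point but use a different loss $\tilde f$. Suppose that $|\nabla_xf(x,z)-\nabla_x\tilde f(x,z)|\le b(z)$ for all $x\in\mathcal K$. The next result is proved in Appendix B.

**Proposition 3.** *Suppose that the problem for $f$ is regular, $\theta<\theta_*$ and $0<a<a_2$. For all sufficiently small $\eta$, every such $\tilde f$ and every $q\in[1,2]$,*
$$
\sup_k\big(\mathbb E|\mathbf x_k-\tilde{\mathbf x}_k|^q\big)^{1/q}\le\sqrt{c_1}\,\Big(\eta+\frac2a\Big)\big(\mathbb E\,b(\mathbf z_0)^q\big)^{1/q}.
$$
*For every $\theta>\theta_*$, there is a regular problem for which, at all small $\eta$, the case $q=2$ fails with every finite constant in front.*

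So, below the threshold, finite differences in any parameter on which the gradient depends Lipschitz continuously have bounded variance. The bound is uniform in the increment and in the number of iterations. With $q=1$ and bounded gradients, replacing one of $N$ training examples moves each iterate by $O(1/N)$ on average.

### 3.3 The Auxiliary Objects Used for the Main Bound

Replace $\mathcal K$ by $\mathcal K/D$, $f(x,z)$ by $\beta f(Dx,z)$, and $\eta$ by $\eta/(D^2\beta)$. We may then assume in all proofs that
$$
D=\beta=1,\qquad m=\theta .
$$
Write $V=\bar f$ and $\kappa=\kappa(\theta)$. Let $\mathbf X$ solve (2) with $\eta=1$, so that $\mathbf x^M_t$ can be realized as $\mathbf X_{\eta t}$.

The first auxiliary object is the *tangent process*. Let $\mathbf y_k$ be the argument of the projection in (1), and set
$$
\mathbf u_k=\big(I-\eta\nabla_x^2f(\mathbf x_k,\mathbf z_k)\big)\mathbf v_k,\qquad \mathbf v_{k+1}=\nabla\Pi_{\mathcal K}(\mathbf y_k)\,\mathbf u_k .\tag{5}
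$$
The projection is differentiable almost everywhere, and $\mathbf y_k$ has a density. So for each initial point, $\mathbf v_k$ is almost surely the derivative of $\mathbf x_k$ in the initial direction $\mathbf v_0$.

The second object is a field of symmetric matrices $M_t(x)$, chosen so that $\mathbf v_0^\top M_{\eta k}(\mathbf x_0)\mathbf v_0$ predicts $\mathbb E|\mathbf v_k|^2$. It solves the *matrix heat flow*
$$
\partial_tM=\Delta M-(\nabla V\cdot\nabla)M-\nabla^2V\,M-M\,\nabla^2V,\qquad M_0=I,\tag{6}
$$
with the following conditions on $\partial\mathcal K\setminus\Sigma$:
$$
M\nu=0,\qquad v^\top(\partial_\nu M+SM+MS)v=0\quad\text{for all }v\perp\nu .\tag{7}
$$

The next three lemmas are proved in Section 5, Appendix B and Section 6, respectively.

**Lemma 4.** *For a regular problem with $\theta\le8$, there is a solution of (6) and (7) that is smooth on $(0,\infty)\times(\mathcal K\setminus\Sigma)$ and continuous in $L^2(\pi_V)$ for $t\ge0$. It satisfies*
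$$
\|M_t\|\le\sqrt n\,e^{-(\kappa-\theta)t},\qquad |M_t(x)|\le\sqrt n\,e^{2\theta t}.
$$

**Lemma 5.** *In (a) and (b), the initial points converge to $\mathbf X_0$, and convergence is in probability, uniformly on bounded time intervals.*

*(a) If $\sqrt\eta\,\hat{\mathbf w}_k=\mathbf w_{(k+1)\eta}-\mathbf w_{k\eta}$, then $\mathbf x_{\lfloor t/\eta\rfloor}\to\mathbf X_t$ as $\eta\to0$. Also, $\mathbb E\sum_{j<k}|\mathbf y_j-\mathbf x_{j+1}|$ stays bounded when $\eta k$ does.*

*(b) If convex bodies $\mathcal K_i\subset\mathcal K$ converge to $\mathcal K$, and smooth $V_i$ satisfy $\nabla V_i\to\nabla V$ uniformly on $\mathcal K$, then the corresponding diffusions converge to $\mathbf X$.*

*(c) For a regular problem, any $\mathbf X_0\in\mathcal K$ and any $s>0$, the path $(\mathbf X_t)_{t\ge s}$ almost surely avoids $\Sigma$. Moreover,*
$$
\mathbb E|g(\mathbf X_s)|\le e^{1/(4s)+\theta/2}\,\|g\|\qquad\text{for all }g\in L^2(\pi_V).\tag{8}
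$$

**Lemma 6.** *For a regular problem with $\theta\le8$, take a sequence of runs with $\eta\to0$, $\eta k\to t<\infty$, $\mathbf x_0\to\mathbf X_0$ and $|\mathbf v_0|=1$. Then $|\mathbf v_k|$ is uniformly bounded, $(|\mathbf v_k|-e^{\theta t})_+\to0$ in probability, and*
$$
\limsup\mathbb E|\mathbf v_k|^2\le e^{2\theta s}\,\mathbb E|M_{t-s}(\mathbf X_s)|\qquad\text{for all }s\in(0,t).
$$

### 3.4 Proof of Theorem 1

We begin with (b). Let $\Lambda_k$ be the supremum of $\mathbb E|\mathbf v_k|^p$ over $\mathbf x_0\in\mathcal K$ and $|\mathbf v_0|=1$. The Markov property gives $\Lambda_{j+k}\le\Lambda_j\Lambda_k$. For each seed, $\mathbf x_k$ is a Lipschitz function of the initial point. Integrating along the segment from $x$ to $\tilde x$, and using Jensen's inequality and Fubini's theorem, gives
$$
\mathbb E|\mathbf x_k-\tilde{\mathbf x}_k|^p\le\Lambda_k|x-\tilde x|^p.\tag{9}
$$

Take a sequence as in Lemma 6 and set $s=1/8$. If $t>s$, then Lemmas 4 and 6, together with (8) and (4), give
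$$
\limsup\mathbb E|\mathbf v_k|^2\le\sqrt n\,e^{(\kappa+\theta)s+1/(4s)+\theta/2}\,e^{-(\kappa-\theta)t}\le e^{7.9}\sqrt n\,e^{-(\kappa-\theta)t}.
$$
If $t\le s$, the same bound follows from $\limsup\mathbb E|\mathbf v_k|^2\le e^{2\theta t}$. By the first two assertions of Lemma 6, passing to the $p$-th moment costs a factor $e^{(p-2)\theta t}$. Hence
$$
\limsup\mathbb E|\mathbf v_k|^p\le e^{7.9}\sqrt n\,e^{-a_pt}.
$$
For each $T$, compactness of $\mathcal K\times[0,T]$ now shows that, for all sufficiently small $\eta$,
$$
\Lambda_k\le c_1e^{-\eta a_pk}\quad\text{whenever }\eta k\le T.\tag{10}
$$

Choose $T$ with $c_1\le e^{\epsilon T/2}$ and let $H=\lfloor T/\eta\rfloor$. For small $\eta$ we have $\eta H\ge T/2$, so $\Lambda_H\le e^{-\eta(a_p-\epsilon)H}$. Split $k$ into blocks of length $H$ and apply (10) to the remainder. With (9), this proves (b).

For (a), suppose first that $\mathcal K$ and $V$ are smooth. Apply (9) and (10) to $f(x,z)=V(x)$, and let $\eta\to0$ using Lemma 5(a). This gives the bound for $\mathbf X$, and hence for $\mathbf x^M$. In general, exhaust the interior of $\mathcal K$ by smooth convex bodies $\mathcal K_i$. Mollify $V$ at a scale smaller than the distance from $\mathcal K_i$ to $\partial\mathcal K$, so that $\nabla^2V_i\succeq-\theta I$ on $\mathcal K_i$. Lemma 5(b) completes the proof. ∎

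## 4 Poincaré Inequalities for Tangent Vector Fields

The decay in Lemma 4 comes from an inequality for the columns of $M_t$, which are tangent fields. In this section, $V$ is smooth and $\mathcal K$ has diameter at most one and a small singular set.

For a vector field $U$, define
$$
\delta U=-\operatorname{div}U+\nabla V\cdot U,\qquad (dU)_{ij}=\partial_iU_j-\partial_jU_i .
$$
Norms and inner products of antisymmetric arrays such as $dU$ are summed over $i<j$. Set
$$
Q(U)=\int_{\mathcal K}\big(|\nabla U|^2+U^\top\nabla^2V\,U\big)\,d\pi_V+\int_{\partial\mathcal K}U^\top SU\,d\sigma_V .
$$
Smooth tangent fields that vanish near $\Sigma$ satisfy the classical Bochner–Reilly identity
$$
Q(U)=\|\delta U\|^2+\|dU\|^2.\tag{11}
$$
To check it, integrate
$$
-\delta\big((U\cdot\nabla)U\big)=\operatorname{tr}\big((\nabla U)^2\big)+U^\top\nabla^2V\,U-U\cdot\nabla\delta U .
$$
Then use $\nu\cdot(U\cdot\nabla)U=-U^\top SU$ on the boundary, and $|\nabla U|^2=\operatorname{tr}((\nabla U)^2)+|dU|^2$.

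Let $\lambda(V)$ be the largest constant such that $\lambda(V)\operatorname{Var}_{\pi_V}(u)\le\|\nabla u\|^2$ for all $u\in H^1(\mathcal K)$. The comparison theorem of Bakry and Qian (2000), see also Andrews and Ni (2012), states that for every real $\tau$,
$$
\nabla^2V\succeq-\tau I\text{ on }\mathcal K\quad\Longrightarrow\quad\lambda(V)\ge\kappa(\tau).\tag{12}
$$
It passes from smooth strictly convex bodies to all convex bodies by exhaustion. This will control gradient fields. The main work concerns their orthogonal complement.

Suppose that $n\ge2$ and that $\mathcal K$ is smooth and strictly convex. Call $Z$ *solenoidal* if it is tangent and $\delta Z=0$, or equivalently if it is orthogonal to all gradients. Let $P$ be the orthogonal projection onto such fields. It preserves smoothness, by regularity for the Neumann problem. Let $\mu(V)$ be the largest constant such that
$$
\|dU\|^2\ge\mu(V)\|PU\|^2=\mu(V)\inf_u\|U-\nabla u\|^2\quad\text{for all smooth }U .
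$$
The last expression shows that $\mu(V)$ is continuous under uniform convergence of $V$.

By Hodge theory with absolute boundary conditions (Schwarz, 1995), $\mu(V)$ is positive and is attained by a smooth solenoidal field $Z$ with $\|Z\|=1$. The weight changes only lower-order terms in that theory. The field satisfies
$$
\langle dZ,dU\rangle=\mu(V)\langle Z,U\rangle\quad\text{for all smooth }U.\tag{13}
$$

**Proposition 7.** *Let $n\ge2$, and let $\mathcal K$ be smooth and strictly convex with diameter at most one. If $\nabla^2V\succeq-\theta I$ on $\mathcal K$, then*
$$
\mu(V)\ge c_2-\theta,\qquad c_2=\frac{\pi^2}{7/2-2\sqrt2}>14.69 .
$$

We minimize over linear and quadratic perturbations of $V$ and read off the bound from the optimality conditions. This family of potentials is the one used in stochastic localization (Eldan, 2013; Klartag and Putterman, 2023). Testing with coordinate multiples of an eigenfunction goes back to Payne et al. (1956). Testing with the rows of an eigenform is the method of Guerini and Savo (2004).

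**Proof.** *Step 1: a worst perturbation exists.* For $\tau\le\theta$ and $y\in\mathbb R^n$, let
$$
V_{\tau,y}(x)=V(x)+\tfrac12(\theta-\tau)|x|^2+y\cdot x,
$$
so that $\nabla^2V_{\tau,y}\succeq-\tau I$. A solenoidal field is orthogonal to each $\nabla x_i$, so its components have mean zero. By (11),
$$
\mu(V_{\tau,y})+\tau\ge\lambda(V_{\tau,y})>0 .
$$
By (12) and (4), $\lambda(V_{\tau,y})\to\infty$ as $\tau\to-\infty$, uniformly in $y$.

It also tends to infinity as $|y|\to\infty$ with $\tau$ bounded. Indeed, strict convexity of $\mathcal K$ implies that the probability measure proportional to $e^{-y\cdot x}$ has variance tending to zero. The spectral gap of a log-concave measure is at least a universal constant divided by its variance (Bobkov, 1999). The remaining terms of $V_{\tau,y}$ are bounded, so they change the gap by a bounded factor.

Thus $\mu(V_{\tau,y})+\tau$ attains a minimum $A>0$, and it suffices to prove that $A\ge c_2$. Fix a minimizer $(\tau,y)$, rename $V_{\tau,y}$ as $V$, and write $\mu=\mu(V)=A-\tau$. Minimality gives
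$$
\mu\big(V+\tfrac t2|x|^2\big)\ge\mu+t\quad(t\ge0),\qquad \mu(V+tx_i)\ge\mu\quad(t\in\mathbb R).\tag{14}
$$

*Step 2: identities for the eigenfield.* Take $Z$ as in (13), let $\omega=dZ$, and let $\omega_i=\partial_iZ-\nabla Z_i$ be the $i$-th row of $\omega$. Then
$$
\|\omega\|^2=\mu,\qquad \sum_i\|\omega_i\|^2=2\mu,\qquad d\omega_i=\partial_i\omega .
$$
Apply (13) to $ue_i$, for a smooth scalar $u$, and then to $x_iY$, for a smooth field $Y$. This gives
$$
\langle\omega_i,\nabla u\rangle=-\mu\langle Z_i,u\rangle,\qquad
\mu\langle x_iZ,Y\rangle-\langle x_i\omega,dY\rangle=\langle\omega_i,Y\rangle.\tag{15}
$$
The first identity says that $\omega_i$ is tangent and $\delta\omega_i=-\mu Z_i$.

Since $Z$ is orthogonal to $\nabla(x_iu)$, we also have $\langle x_iZ,\nabla u\rangle=-\langle Z_i,u\rangle$. Write $(I-P)(x_iZ)=\nabla u_i$, where $u_i$ has mean zero. Comparison with (15) gives $(I-P)\omega_i=\mu\nabla u_i$. By (12),
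$$
\|\nabla u_i\|^2=-\langle Z_i,u_i\rangle\le\kappa(\tau)^{-1/2}\|Z_i\|\,\|\nabla u_i\| .
$$
Setting $g=\sum_i\|\nabla u_i\|^2$, we obtain
$$
g\le\frac1{\kappa(\tau)},\qquad \sum_i\|P\omega_i\|^2=2\mu-\mu^2g.\tag{16}
$$

Let $G=\sum_i\|\partial_i\omega\|^2$, so that $\sum_i\|\nabla\omega_i\|^2=2G$. Summing (11) over the rows gives $\mu^2+G\ge2G-2\tau\mu$. Therefore
$$
\sum_i\|dP\omega_i\|^2=G\le\mu^2+2\tau\mu.\tag{17}
$$

*Step 3: the optimality conditions.* If $W$ is solenoidal for $V$, then $e^qW$ is solenoidal for $V+q$. Suppose that $\mu(V+q)\ge\mu'>0$. Bounding the solenoidal part of $U$ from below by testing it against $e^qW$ gives
$$
\int e^{-q}|dU|^2\,d\pi_V+\mu'\int\big(e^q|W|^2-2U\cdot W\big)\,d\pi_V\ge0.\tag{18}
$$

First take $q=\frac t2|x|^2$, $\mu'=\mu+t$ and $U=W=Z$, as (14) permits. The left side of (18) vanishes at $t=0$, so its right derivative there is non-negative:
$$
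\frac12\int|x|^2\big(|\omega|^2-\mu|Z|^2\big)\,d\pi_V\le-1.\tag{19}
$$

Next let $Y$ be smooth and solenoidal, and put $Y'=Y-P(x_iZ)$. Take $q=tx_i$, $\mu'=\mu$, $U=Z+tY$ and $W=Z+tY'$. The left side of (18) is non-negative for both signs of $t$ and vanishes at zero. Its $t^2$ coefficient is therefore non-negative. This coefficient is
$$
\frac12\int x_i^2\big(|\omega|^2+\mu|Z|^2\big)d\pi_V-2\langle x_i\omega,dY\rangle+\|dY\|^2+\mu\|Y'\|^2-2\mu\langle Y-x_iZ,Y'\rangle .
$$
The last two terms sum to
$$
-\mu\|Y'\|^2=-\mu\|Y\|^2+2\mu\langle x_iZ,Y\rangle-\mu\|x_iZ\|^2+\mu\|\nabla u_i\|^2 .
$$
The second identity in (15) now gives
$$
\frac12\int x_i^2\big(|\omega|^2-\mu|Z|^2\big)d\pi_V+\mu\|\nabla u_i\|^2+\|dY\|^2-\mu\|Y\|^2+2\langle\omega_i,Y\rangle\ge0.\tag{20}
$$

*Step 4: summing over coordinates.* For real $\alpha$, take $Y=-(\alpha/\mu)P\omega_i$ in (20) and sum over $i$. By (16), (17) and (19),
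$$
0\le-1+\mu g+\alpha^2\Big(\mu g-1+\frac{2\tau}\mu\Big)-2\alpha(2-\mu g).
$$
The dimension does not appear. Rearranging gives
$$
(1+\alpha)^2(\mu g-1)\ge2\alpha-2\alpha^2\tau/\mu .
$$
Put $b=\alpha/(1+\alpha)$ and recall that $A=\mu+\tau$. Then $\mu g-1\ge2b-2b^2A/\mu$ for all $b\ne1$, and by continuity for all $b$. The choice $b=\mu/(2A)$ gives
$$
g\ge\frac1\mu+\frac1{2A}.
$$
By the Cauchy–Schwarz inequality, $1/g\le c^2\mu+2(1-c)^2A$ for every real $c$. Take $c=1/\sqrt2$ and use (4) and (16):
$$
\pi^2-\frac\tau2\le\kappa(\tau)\le\frac1g\le\frac{A-\tau}2+(3-2\sqrt2)A .
$$
The terms in $\tau$ cancel, leaving $A\ge c_2$. ∎

We return to bodies with a small singular set, in any dimension. Let $\mathcal V$ be the space of tangent $H^1$ fields with $\int U^\top SU\,d\sigma_V<\infty$.

**Proposition 8.** *If $\nabla^2V\succeq-\theta I$ on $\mathcal K$ and $0\le\theta\le8$, then $Q(U)\ge\kappa(\theta)\|U\|^2$ for all $U\in\mathcal V$.*

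**Proof.** Suppose first that $U$ is smooth and vanishes near $\Sigma$. Let $\nabla u$ be its orthogonal projection onto gradients, where $u$ has mean zero. Since $\|\nabla u\|^2=\langle\delta U,u\rangle$, (12) gives $\kappa\|\nabla u\|^2\le\|\delta U\|^2$. By (11), it remains to show that
$$
\kappa\|U-\nabla u\|^2\le\|dU\|^2.\tag{21}
$$

This is trivial for $n=1$. For $n\ge2$, exhaust the interior of $\mathcal K$ by smooth strictly convex bodies $\mathcal K_i$. We have $c_2-\theta\ge\kappa$ by (4). So Proposition 7 provides functions $u_i$ with
$$
\kappa\int_{\mathcal K_i}|U-\nabla u_i|^2\,d\pi_V\le\|dU\|^2 .
$$
Extend $\nabla u_i$ by zero and take a weak $L^2$ limit along a subsequence. The limit is curl-free in the interior of $\mathcal K$, so it is the gradient of an $H^1$ function. Lower semicontinuity of the norm gives (21).

It remains to approximate a general $U\in\mathcal V$. The set $\Sigma$ has zero capacity (Evans and Gariepy, 1992, §4.7; for $n=2$ it is finite). Thus there are smooth functions satisfying
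$$
0\le\chi_j\le1,\qquad\chi_j=1\text{ near }\Sigma,\qquad\chi_j\to0\text{ in }H^1(\mathbb R^n).\tag{22}
$$
Along a subsequence, $\chi_j\to0$ almost everywhere in $\mathcal K$ and on $\partial\mathcal K$.

Replace $U$ by $U\min\{1,R/|U|\}$ with $R$ large, and then multiply by $1-\chi_j$ with $j$ large. Both approximations converge in $H^1$, and their boundary terms converge by dominated convergence. Finally, use a partition of unity and local orthonormal frames whose last member is $\nu$ on the boundary. The normal component has zero trace, so the components can be smoothed while preserving tangency. Since $S$ is bounded away from $\Sigma$, $Q$ converges in this step too. ∎

## 5 Decay of the Matrix Heat Flow

**Proof of Lemma 4.** On symmetric matrix fields with columns in $\mathcal V$, define
$$
Q_2(M)=\int_{\mathcal K}\big(|\nabla M|^2+2\operatorname{tr}(M\,\nabla^2V\,M)\big)d\pi_V+2\int_{\partial\mathcal K}\operatorname{tr}(MSM)\,d\sigma_V .
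$$
This form is densely defined and bounded below. It is closed, by the trace theorem and Fatou's lemma. Let $\mathcal A$ be the associated self-adjoint operator, and set $M_t=e^{-t\mathcal A}I$.

Assign one copy of each curvature term to the columns. Bound the other copy using $\nabla^2V\succeq-\theta I$ and $S\succeq0$. Proposition 8 gives
$$
Q_2(M)\ge\sum_iQ(Me_i)-\theta\|M\|^2\ge(\kappa-\theta)\|M\|^2 .
$$
Since $\|I\|=\sqrt n$, the $L^2$ bound follows.

The non-negative form $Q_2+2\theta\|\cdot\|^2$ does not increase under the pointwise projection $M\mapsto M\min\{1,\sqrt n/|M|\}$. The resolvent of this form, applied to $M$, is the unique minimizer of
$$
N\mapsto\|N-M\|^2+t\big(Q_2(N)+2\theta\|N\|^2\big).
$$
If $|M|\le\sqrt n$, projecting $N$ increases neither term. So the resolvents preserve this bound, and therefore so does $e^{-t(\mathcal A+2\theta)}$. This proves the pointwise estimate.

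For $t>0$, $M_t$ and its time derivatives lie in the domain of every power of $\mathcal A$. Near a point of $\partial\mathcal K\setminus\Sigma$, express $M$ in a smooth orthonormal frame whose last member is $\nu$ on the boundary. Each entry weakly solves a scalar Poisson equation whose right side involves only $\mathcal AM$, $M$ and $\nabla M$. Entries with a normal index have zero Dirichlet data. The others have Neumann data linear in $M$.

Scalar elliptic regularity shows, locally, that $M\in H^j$ and $\mathcal AM\in H^{j-1}$ imply $M\in H^{j+1}$. The same holds at interior points, and induction gives smoothness. Integrating by parts in $Q_2$ then gives (6) and (7). ∎

## 6 Bounding the Algorithm from the Heat Flow

A projection can change $\mathbf v_k$ by an amount of order one, however small $\eta$ is. The argument below works because (7) cancels the leading effect of these changes, and their squared normal parts have a bounded sum.

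**Proof of Lemma 6.** Constants in this proof do not depend on $\eta$. Let $\mathcal F_j$ be generated by the first $j$ steps.

Non-expansiveness gives $|\mathbf v_{j+1}|\le|\mathbf u_j|\le(1+\eta\ell)|\mathbf v_j|$. So these vectors are uniformly bounded for $j\le k$. Telescoping gives, for every seed,
$$
\sum_{j<k}\big(|\mathbf u_j|^2-|\mathbf v_{j+1}|^2\big)\le C.\tag{23}
$$
Define
$$
\boldsymbol\zeta_j=-2\,\mathbf v_j^\top\big(\nabla_x^2f(\mathbf x_j,\mathbf z_j)-\nabla^2V(\mathbf x_j)\big)\mathbf v_j/|\mathbf v_j|^2,
$$
with $\boldsymbol\zeta_j=0$ if $\mathbf v_j=0$. These are bounded martingale differences, and
$$
|\mathbf v_{j+1}|^2\le|\mathbf v_j|^2\exp(2\theta\eta+\ell^2\eta^2+\eta\boldsymbol\zeta_j).
$$
The sum $\eta\sum_{j<k}\boldsymbol\zeta_j$ has variance $O(\eta)$, which proves the second assertion.

Let $\boldsymbol\xi_j=\mathbf y_j-\mathbf x_j$ and $\mathbf h_j=|\mathbf y_j-\mathbf x_{j+1}|\le|\boldsymbol\xi_j|$. We have $\mathbb E[|\boldsymbol\xi_j|^3\mid\mathcal F_j]=O(\eta^{3/2})$. By Lemma 5(a),
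$$
\mathbb E\sum_{j<k}\mathbf h_j^2\le\Big(\mathbb E\sum_{j<k}\mathbf h_j\Big)^{1/2}\Big(\mathbb E\sum_{j<k}|\boldsymbol\xi_j|^3\Big)^{1/2}=O(\eta^{1/4}).\tag{24}
$$

Fix $\epsilon,\rho\in(0,1)$. Multiply $M$ by a smooth $[0,1]$-valued cutoff that vanishes near $\Sigma$ and equals one at distance at least $\rho/4$ from $\Sigma$. Extend the product to a smooth symmetric field $N$ on $[\epsilon,t+2]\times\mathbb R^n$ with compact support. Set
$$
j_0=\lceil s/\eta\rceil,\qquad t_j=\epsilon+(k-j)\eta,\qquad\boldsymbol\Psi_j=\mathbf v_j^\top N_{t_j}(\mathbf x_j)\mathbf v_j .
$$
Let $B$ be the event that $\operatorname{dist}(\mathbf x_j,\Sigma)\le\rho$ for some $j\in[j_0,k]$. Let $\mathbf J$ be the first such index, with $\mathbf J=k$ off $B$. We examine the two halves of a step with $j_0\le j<\mathbf J$.

*The unprojected step.* Taylor's formula gives
$$
\mathbb E\big[\mathbf u_j^\top N_{t_{j+1}}(\mathbf y_j)\mathbf u_j\mid\mathcal F_j\big]-\boldsymbol\Psi_j
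=\eta\,\mathbf v_j^\top\big(-\partial_tM+\Delta M-(\nabla V\cdot\nabla)M-\nabla^2V M-M\nabla^2V\big)\mathbf v_j+O(\eta^{3/2}),
$$
with coefficients evaluated at $(t_j,\mathbf x_j)$. The leading term vanishes by (6).

*The projection.* If $\mathbf h_j=0$, then almost surely nothing changes. The event $|\boldsymbol\xi_j|>\rho/2$ has conditional probability $O(\eta^{3/2})$ and causes a bounded change.

In the remaining case, $\mathbf x_{j+1}$ is a boundary point at distance at least $\rho/2$ from $\Sigma$. Differentiating $y=x+h\nu(x)$ gives $\nabla\Pi_{\mathcal K}(\mathbf y_j)=(I+\mathbf h_jS)^{-1}(I-\nu\nu^\top)$. Hence
$$
\mathbf u_j=\mathbf v_{j+1}+\mathbf h_jS\mathbf v_{j+1}+\boldsymbol\alpha_j\nu,\qquad\mathbf v_{j+1}\perp\nu,\qquad\boldsymbol\alpha_j^2\le|\mathbf u_j|^2-|\mathbf v_{j+1}|^2,
$$
where the inequality uses $S\succeq0$. Expand $N$ at $\mathbf x_{j+1}$ and use $M\nu=0$:
$$
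\mathbf u_j^\top N_{t_{j+1}}(\mathbf y_j)\mathbf u_j-\boldsymbol\Psi_{j+1}
=\mathbf h_j\,\mathbf v_{j+1}^\top(\partial_\nu M+SM+MS)\mathbf v_{j+1}+O\big(\mathbf h_j^2+\mathbf h_j|\boldsymbol\alpha_j|\big).
$$
The leading term vanishes by (7).

Sum over $j_0\le j<\mathbf J$. By (23), (24) and the Cauchy–Schwarz inequality,
$$
\mathbb E\boldsymbol\Psi_{\mathbf J}-\mathbb E\boldsymbol\Psi_{j_0}\to0 .
$$
The pointwise bound in Lemma 4 provides a constant $C_0$, independent of $\epsilon$ and $\rho$, such that
$$
|\mathbf v_k|^2\le\boldsymbol\Psi_{\mathbf J}+C_0|I-N_\epsilon(\mathbf x_k)|+C_0\mathbb 1_B .
$$
Now use Lemma 5(a), and the second assertion at index $j_0$:
$$
\limsup\mathbb E|\mathbf v_k|^2\le e^{2\theta s}\,\mathbb E|N_{t-s+\epsilon}(\mathbf X_s)|+C_0\,\mathbb E|I-N_\epsilon(\mathbf X_t)|+C_0\,\mathbb P\big(\operatorname{dist}(\mathbf X_{[s,t]},\Sigma)\le\rho\big).
$$

Let $\rho\to0$. The last term vanishes by Lemma 5(c), and dominated convergence replaces $N$ by $M$. Then let $\epsilon\to0$, using (8) and the $L^2$ continuity of $M_t$. ∎

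## 7 Conclusions and Future Work

We have shown that the projection alone can stabilize same-seed runs of PSGLA, even for concave losses. In mean square, the threshold is $D^2\ell\beta=6.832\ldots$, and no convex body in any dimension has a worse exponent than an interval.

Three questions remain open. The step size $\eta_0$ depends on the problem and is not explicit. For the discrete algorithm, we have not removed the regularity assumptions. Finally, we have not determined the threshold for $p<2$ or for almost sure convergence. Runs in the example of Proposition 2 do eventually merge, so what fails there is a mean-square bound proportional to their initial squared distance.

## References

- J. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*, 2023.
- B. Andrews and L. Ni. Eigenvalue comparison on Bakry–Emery manifolds. *Comm. Partial Differential Equations* 37, 2012.
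- D. Bakry and Z. Qian. Some new results on eigenvectors via dimension, diameter, and Ricci curvature. *Adv. Math.* 155, 2000.
- S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.
- S. Bubeck, R. Eldan and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* 59, 2018.
- K. Burdzy, Z.-Q. Chen and P. Jones. Synchronous couplings of reflected Brownian motions in smooth domains. *Illinois J. Math.* 50, 2006.
- M. Cranston and Y. Le Jan. Noncoalescence for the Skorohod equation in a convex domain of $\mathbb R^2$. *Probab. Theory Related Fields* 87, 1990.
- A. Daeijavad and S. Asoodeh. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.
- A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166, 2016.
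- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- K. D. Elworthy and S. Rosenberg. Homotopy and homology vanishing theorems and the stability of stochastic flows. *Geom. Funct. Anal.* 6, 1996.
- L. C. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise. *Probab. Theory Related Fields* 168, 2017.
- P. Guerini and A. Savo. Eigenvalue and gap estimates for the Laplacian acting on $p$-forms. *Trans. Amer. Math. Soc.* 356, 2004.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
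- B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* 32, 2023.
- A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. *COLT*, 2021. arXiv:2012.12137.
- M. W. Licht. On the geometry of star domains and the spectra of Hodge–Laplace operators. arXiv:2411.01655, 2024.
- P. Monmarché. Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity. arXiv:2201.07523, version of 2023.
- P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.
- D. Pauly. On the Maxwell and Friedrichs/Poincaré constants in ND. arXiv:1703.05966, 2017.
- L. Payne, G. Pólya and H. Weinberger. On the ratio of consecutive eigenvalues. *J. Math. and Phys.* 35, 1956.
- G. Schwarz. *Hodge Decomposition: A Method for Solving Boundary Value Problems*. Springer, 1995.
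- H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.
- F.-Y. Wang. Harnack inequalities on manifolds with boundary and applications. *J. Math. Pures Appl.* 94, 2010.
- M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- Y. Zheng and A. Lamperski. Constrained Langevin algorithms with L-mixing external random variables. arXiv:2205.14192, 2022.

## Appendix A The One-Dimensional Model

**Properties of $\kappa$.** The constant in (12) is usually stated as the first non-zero Neumann eigenvalue of $-\psi''-\theta s\psi'$ on $(-\frac12,\frac12)$. The substitution $\phi=e^{\theta s^2/2}\psi'$ identifies it with $\kappa(\theta)$.

The further substitution $\phi=e^{\theta s^2/4}g$ gives the Dirichlet operator $-g''+(\theta^2s^2/4-\theta/2)g$. Dropping the quadratic potential gives a lower bound, and the test function $\frac14-s^2$ gives an upper bound:
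$$
\pi^2-\frac\theta2\le\kappa(\theta)\le10-\frac\theta2+\frac{\theta^2}{112}.
$$
This proves (4).

For $\theta>0$, the ratio $\kappa(\theta)/\theta$ is the first Dirichlet eigenvalue of $-\phi''+t\phi'$ on $|t|<\sqrt\theta/2$. It is therefore strictly decreasing in $\theta$. An even solution of $-\phi''+t\phi'=\phi$ is
$$
e^{t^2/2}-t\int_0^te^{u^2/2}\,du=1-\sum_{j\ge1}\frac{(t^2/2)^j}{j!\,(2j-1)} .
$$
The ratio equals one exactly when $\sqrt\theta/2$ is the positive zero of this function, which is (3).

**Proof of Proposition 2.** Let $f(x,z)=-\theta x_1^2/2$. Let $\mathcal K$ be a centered box of diameter one whose first side is $[-R,R]$. By making the other sides short, we can take $R$ arbitrarily close to $\frac12$.

Start at $x=0$. The first coordinate evolves on its own. Let $B_k$ be the event that its value before projection lies in $(-R,R)$ at each of the first $k$ steps. Letting $\tilde x\to0$ along $e_1$, Fatou's lemma gives
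$$
\sup_{x\ne\tilde x}\frac{\mathbb E|\mathbf x_k-\tilde{\mathbf x}_k|^p}{|x-\tilde x|^p}\ge(1+\eta\theta)^{pk}\,\mathbb P(B_k).\tag{25}
$$

Let $\lambda_R$ be the principal eigenvalue of the diffusion $d\mathbf s=\theta\mathbf s\,dt+\sqrt2\,d\mathbf w$, killed at $\pm R$. Multiplying the eigenfunction for $\kappa$ by $e^{-\theta s^2/2}$ shows that $\lambda_{1/2}=\kappa+\theta$. Choose $R$ so that $\lambda_R<\kappa+\theta+\epsilon/2$.

Consider the event that this diffusion survives to time $T$ and ends in $(-R/2,R/2)$. By the eigenfunction expansion, for some large $T$ its probability exceeds $e^{-(\kappa+\theta+\epsilon/2)T}$ from every start in $[-R/2,R/2]$. The event is open in path space. Weak convergence of the Euler scheme, and compactness of the set of starting points, give the same bound for $\lceil T/\eta\rceil$ steps when $\eta$ is small. Iterating with the Markov property gives
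$$
\liminf_{k\to\infty}\frac1{\eta k}\log\mathbb P(B_k)\ge-\kappa-\theta-\epsilon/2 .
$$
Since $\eta^{-1}\log(1+\eta\theta)\to\theta$, (25) proves the claim. For $\mathbf X$, the right side of (25) is $e^{p\theta t}$ times the survival probability, and the same conclusion follows. ∎

## Appendix B Proofs of Supporting Results

**Proof of Proposition 3.** We use a same-seed version of the switching argument in Lamperski (2021). Let $\mathbf x_k^{(j)}$ use $\tilde f$ for the first $j$ steps and $f$ afterwards. Then $\mathbf x_k^{(0)}=\mathbf x_k$ and $\mathbf x_k^{(k)}=\tilde{\mathbf x}_k$.

At time $j+1$, runs $j$ and $j+1$ differ by at most $\eta b(\mathbf z_j)$. Condition on the past and apply Theorem 1(b) with $p=2$, followed by Jensen's inequality:
$$
\big(\mathbb E|\mathbf x_k^{(j)}-\mathbf x_k^{(j+1)}|^q\big)^{1/q}\le\sqrt{c_1}\,e^{-\eta a(k-j-1)/2}\,\eta\,\big(\mathbb E\,b(\mathbf z_0)^q\big)^{1/q}.
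$$
Sum over $j$ and use $\eta/(1-e^{-\eta a/2})\le\eta+2/a$.

For the converse, take the example from Appendix A with $p=2$, $\epsilon<-a_2$ and $\tilde f=f-bx_1$, where $b>0$ is constant. On $B_k$, for all sufficiently small $b$, the first coordinates differ by at least $\eta b(1+\eta\theta)^{k-1}$. By Fatou's lemma,
$$
\liminf_{b\to0}b^{-2}\,\mathbb E|\mathbf x_k-\tilde{\mathbf x}_k|^2\ge\eta^2(1+\eta\theta)^{2k-2}\,\mathbb P(B_k).
$$
The right side tends to infinity with $k$. ∎

**Proof of Lemma 5.** Parts (a) and (b) follow the method of Tanaka (1979). The inscribed ball gives
$$
|y|^2-|\Pi_{\mathcal K}y|^2\ge2r\,|y-\Pi_{\mathcal K}y| .
$$
Also, $\mathbb E[|\mathbf y_j|^2-|\mathbf x_j|^2]=O(\eta)$. Summing bounds $\mathbb E\sum_{j<k}|\mathbf y_j-\mathbf x_{j+1}|$. Itô's formula for $|\mathbf X|^2$ bounds the expected variation of the reflection term in the same way. This bound is uniform over the $\mathcal K_i$, which eventually contain the ball of radius $r/2$.

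In both cases, the approximating process has the form
$$
\mathbf Y_t=\mathbf X_0+\sqrt2\,\mathbf w_t-\int_0^t\nabla V(\mathbf Y_s)\,ds-\boldsymbol\varphi^Y_t+\mathbf e_t,
$$
where $\mathbf e^*=\sup_{t\le T}|\mathbf e_t|\to0$ in probability. In (a), the error consists of the initial difference, the Brownian increment since the last grid point, an $O(\eta)$ drift term, and a martingale of variance $O(\eta)$. In (b), it consists of the initial difference and the integral of $\nabla V-\nabla V_i$.

The process $\mathbf q=\mathbf Y-\mathbf X-\mathbf e$ starts at zero, is right-continuous, and has bounded variation. Thus $|\mathbf q_t|^2\le2\int_{(0,t]}\mathbf q_s\cdot d\mathbf q_s$. Let $h$ be the Hausdorff distance between the two constraint sets, and let $\mathbf L$ be the sum of the variations of the two reflection terms on $[0,T]$. The normal cone inequalities give
$$
|\mathbf q_t|^2\le2\ell\int_0^t|\mathbf q_s|\big(|\mathbf q_s|+\mathbf e^*\big)\,ds+2(h+\mathbf e^*)\mathbf L .
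$$
Gronwall's inequality proves (a) and (b).

For (c), suppose first that $\mathcal K$ is smooth, and let $P_s$ be the semigroup of $\mathbf X$. The Harnack inequality for convex boundaries (Wang, 2010) states that
$$
\big(P_s|g|(x)\big)^2\le P_s(g^2)(y)\,\exp\Big(\frac{\theta|x-y|^2}{1-e^{-2\theta s}}\Big),
$$
with the limiting value at $\theta=0$. The exponent is at most $1/(2s)+\theta$. Integrating in $y$ against $\pi_V$ gives (8).

For smooth $g$ and $\mathbf X_0\sim\pi_V$, the maximal inequality for reversible processes (Kipnis and Varadhan, 1986) gives
$$
\mathbb P\Big(\sup_{t\le T}|g(\mathbf X_t)|>\tfrac12\Big)\le2e\,\big(\|g\|^2+T\|\nabla g\|^2\big)^{1/2}.\tag{26}
$$

By (b), both (8) and (26) extend to general $\mathcal K$ for smooth $g$. In particular, the law of $\mathbf X_s$ has an $L^2(\pi_V)$ density, so (8) holds for all $g\in L^2(\pi_V)$.

Finally, apply (26) to the functions in (22). It follows that $\mathbf X$ almost surely avoids $\Sigma$ from $\pi_V$-almost every starting point. The Markov property at time $s$ completes the proof. ∎
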